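# A Short Proof for the Linear Multiple Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zemel showed that the linear multiple choice knapsack problem is equivalent to a continuous knapsack problem. He deduced that it can be solved in $O(J\log J_{\max})+O(N)$ steps, where $N$ counts all variables, $J$ counts the multiple choice variables, and $J_{\max}$ is the size of the largest multiple choice set. We give short proofs of both results. The equivalence follows from two identities. The running time is obtained in the stronger form $O(N)$, due to Dyer and to Zemel, from a simplified version of their algorithm, whose proof uses neither convex hulls nor a dual problem. The data are arbitrary real numbers, and a step is an arithmetic operation or a comparison.

## I. Introduction

The linear multiple choice knapsack problem is

$$\text{(LMCK)}\qquad Z^*=\text{minimize}\ \sum_{j\in N}c_jx_j$$

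subject to

$$\sum_{j\in N}a_jx_j=a_0, \tag{1}$$

$$\sum_{j\in J_k}x_j=1,\qquad k\in K, \tag{2}$$

$$x_j\ge 0,\qquad j\in N, \tag{3}$$

$$x_j\le 1,\qquad j\in I'. \tag{4}$$

The sets $J_k$ are nonempty and disjoint, $J$ is their union, and $I'\subseteq I=N\setminus J$. The costs $c_j$ and weights $a_j$ may have any sign. An infeasible problem has value $+\infty$ and an unbounded one has value $-\infty$. A feasible solution is *basic* if it is a vertex of the feasible region. In estimates, the name of a set also denotes its size.

Zemel [13, Theorem 1] transformed (LMCK) into a continuous knapsack problem. With a convex hull computation and the linear time knapsack algorithm of [1], this gave the running time

$$O(J\log J_{\max})+O(N),\qquad J_{\max}=\max_k|J_k|. \tag{5}$$

His proof uses three propositions on redundant variables and basic optimal solutions (see also [6], [12]), followed by a bijection between two families of basic solutions. Recent treatments, [10, Proposition 3] and [11, Theorem 5], pass to the piecewise linear envelope of each set and then order its pieces by an exchange argument.

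Dyer [5] and Zemel [14] improved (5) to $O(N)$. They pair the variables and prune at the median slope, as in two-variable linear programming [4], [9]; see also [8]. In its textbook form [7, Chapter 11], their algorithm searches for an optimal multiplier of (1). It finds the lightest and the heaviest minimizers of the Lagrangian, and decides whether the trial multiplier is too small, too large or optimal. In the last case a separate procedure builds a solution. The proof must therefore characterize the optimal multipliers and relate the pruning to them.

Our main simplification is to keep the pairing and the median but drop the search for an optimal multiplier. We first mark one variable of every pair, and only then choose a single Lagrangian minimizer, among the unmarked variables. A convex combination with this minimizer shows that half of the marked variables can be deleted. The optimality criterion, the test for it and the recovery of a solution from a multiplier all disappear, and ties may be broken arbitrarily. The only algorithmic result we quote is that an element of given rank among $p$ numbers can be found in $O(p)$ steps [2].

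Section II proves the transformation theorem. Its difference variables and envelope idea are classical [3], [13], and our gain there is more modest: two identities replace the three propositions, the bijection and the exchange argument. Section III, which is independent of Section II, proves the bound $O(N)$ and hence (5). We do not treat the supplementary sublinear bound of [13] for sets given in advance in convex order.

Both proofs use the reduced costs

$$r_j=c_j-\lambda a_j \tag{6}$$

for a suitable number $\lambda$. Between vectors of equal weight, comparing costs is the same as comparing reduced costs.

## II. The Transformation

Let $J_k'=\{j_k,j_k+1,\dots,i_k\}\subseteq J_k$ index, from left to right, the vertices of the lower convex boundary of the points $(a_j,c_j)$, $j\in J_k$, with one index for each vertex. Let (LMCK)′ be (LMCK) with each $J_k$ cut down to $J_k'$. Put $J_k''=J_k'\setminus\{j_k\}$ and

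$$d_j=c_j-c_{j-1},\qquad e_j=a_j-a_{j-1}>0,\qquad j\in J_k''.$$

By the definition of the boundary, the slopes $d_j/e_j$ increase strictly along $J_k''$, no point of $J_k$ lies below the line through an edge, and all weights of $J_k$ lie in $[a_{j_k},a_{i_k}]$. Zemel's knapsack problem is

$$\text{(LKP)}\qquad W^*=\text{minimize}\ \sum_{k\in K}\Big(c_{j_k}+\sum_{j\in J_k''}d_jy_j\Big)+\sum_{j\in I}c_jy_j$$

$$\text{subject to}\quad \sum_{k\in K}\Big(a_{j_k}+\sum_{j\in J_k''}e_jy_j\Big)+\sum_{j\in I}a_jy_j=a_0,$$

with $y\ge0$, and with $y_j\le 1$ on $I'$ and on every $J_k''$.

**Theorem 1** [13]

(i) (LMCK), (LMCK)′ and (LKP) have the same value. In particular $W^*=Z^*$.

(ii) Let $\bar y$ be optimal for (LKP). Each nonempty $J_k''$ contains an index $h$ such that, within $J_k''$,

$$\bar y_j=1\ \text{ for } j<h,\qquad \bar y_j=0\ \text{ for } j>h. \tag{7}$$

In each such set put

$$\bar x_{h-1}=1-\bar y_h,\qquad \bar x_h=\bar y_h. \tag{8}$$

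Put $\bar x_{j_k}=1$ when $J_k''$ is empty, $\bar x=\bar y$ on $I$, and $\bar x=0$ elsewhere. Then $\bar x$ is optimal for (LMCK) and (LMCK)′, and it is basic if $\bar y$ is.

**Proof.** In each of the three problems, the weights that set $k$ can contribute form the interval $[a_{j_k},a_{i_k}]$. Fix a weight $t$ in it. We claim that the least cost of contributing $t$ is the same in all three problems. This is clear if $J_k''$ is empty.

Otherwise write $t=a_{h-1}+\theta e_h$ with $h\in J_k''$ and $0\le\theta\le1$, and take $\lambda=d_h/e_h$ in (6). Then $r_{h-1}=r_h$ is the minimum of $r$ on $J_k$. Along $J_k'$, $r$ falls strictly until $h-1$ and rises strictly from $h$. The reduced cost of the set is

$$\sum_{j\in J_k}r_jx_j=r_h+\sum_{j\in J_k}(r_j-r_h)x_j$$

in the first two problems. In the third, with sums over $J_k''$, it is

$$r_{j_k}+\sum_j(r_j-r_{j-1})y_j=r_h+\sum_{j<h}(r_{j-1}-r_j)(1-y_j)+\sum_{j>h}(r_j-r_{j-1})y_j .$$

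Both expressions are at least $r_h$. The first equals $r_h$ at $x_{h-1}=1-\theta$, $x_h=\theta$, which has weight $t$. The second equals $r_h$ exactly when $y$ has the form (7), and such a $y$ has weight $t$ exactly when $y_h=\theta$. This proves the claim. The variables of $I$ enter all three problems alike, so (i) follows.

An optimal $\bar y$ supplies the weight of each set at least cost. Hence it has the form (7), and (8) supplies the same weight at the same cost. By (i), $\bar x$ is optimal.

A basic $\bar y$ has at most one variable $\bar y_f$ strictly between its bounds, and that variable has nonzero weight. Fix the variables of $\bar x$ that are at a bound. By (2), this fixes every set on which $\bar x$ is integral. What remains, if anything, is one variable $f\in I$ with $a_f\ne0$, or two variables $f-1,f$ of one set with $a_{f-1}\neq a_f$. Equations (1) and (2) determine these, so $\bar x$ is basic. Q.E.D.

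This is the map (14)–(16) of [13]. Where $\bar y$ is integral, (8) selects the last index with $\bar y_j=1$, or $j_k$ if there is none. If the basic variable $f$ of an optimal basis lies in $J_k''$, then (7) holds with $h=f$ even under degeneracy, since such a basis puts the smaller slopes of $J_k''$ at 1 and the larger ones at 0.

## III. The Algorithm

Assume for now that $I=\emptyset$. The proof of Theorem 2 removes this assumption. A *pair* consists of two variables $i,j$ of the same set. Its *slope* is $(c_j-c_i)/(a_j-a_i)$, or 0 if $a_i=a_j$. We write $ax$, $cx$ and $rx$ for inner products. All ties below are broken arbitrarily.

**Algorithm PAIRS**

1. Remove every set with a single variable, fixing that variable at 1 and adjusting $a_0$. Split each remaining set into disjoint pairs, with at most one variable left over. If the total number $p$ of pairs is at most 1, solve the remaining problem directly and stop.

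2. Find a median $\lambda$ of the slopes. Divide the pairs into $\lfloor p/2\rfloor$ *low* pairs, of slope at most $\lambda$, and $\lceil p/2\rceil$ *high* pairs, of slope at least $\lambda$. Mark the lighter member of each low pair and the heavier member of each high pair. If the two weights are equal, mark the costlier member.

3. In each set choose an unmarked variable of least reduced cost (6). Let $z$ be the 0–1 vector of these choices.

4. If $az\le a_0$, delete the marked variables of the low pairs. Otherwise delete those of the high pairs. Go to 1.

**Proposition 1.** Let $I=\emptyset$. For every feasible solution $x$ before Step 4, there is a feasible solution of no greater cost that vanishes on the deleted variables.

**Proof.** A pair of slope $s$ with $a_i<a_j$ satisfies $r_j-r_i=(s-\lambda)(a_j-a_i)$. So the unmarked member has reduced cost no greater than the marked one, and the same is true when the weights are equal. Hence $z$ minimizes the reduced cost over all vectors satisfying (2) and (3). In particular $rz\le rx$.

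Obtain $x'$ from $x$ by transferring the value of each deleted variable to its partner. Then $rx'\le rx$. If $az\le a_0$, no transfer lowers the weight, so $ax'\ge a_0$. If $az>a_0$, no transfer raises it, so $ax'\le a_0$.

In either case some convex combination $x''$ of $z$ and $x'$ has weight $a_0$. Like $z$ and $x'$, it satisfies (2) and (3), vanishes on the deleted variables, and has reduced cost at most $rx$. Since $ax''=ax$, we have $cx''\le cx$. Q.E.D.

**Theorem 2** [5], [14]. For any instance of (LMCK), $O(N)$ arithmetic operations and comparisons suffice to find a basic optimal solution, or to determine that the instance is infeasible or that it is unbounded. In particular, the bound (5) holds.

**Proof.** First let $I=\emptyset$. By Proposition 1, deletions preserve the value of the problem. They only set variables to zero, so the final feasible region is a face of the original one, and its vertices are vertices of the original. The final problem has at most three variables and is solved in constant time.

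Suppose $n$ variables remain after Step 1 and $p\ge2$. Every set contains a pair, so $n\le3p$. The round takes $O(n)$ steps by [2], and deletes at least $\lfloor p/2\rfloor\ge p/3\ge n/9$ variables. The total work is therefore $O\big(N\sum_{m\ge0}(8/9)^m\big)=O(N)$.

Now allow $I\ne\emptyset$. Each variable of $I'$ forms a multiple choice set with its slack. This at most doubles $N$ and preserves vertices.

The variables of $I\setminus I'$ are reduced to at most two, as in [6]. Set those of weight zero to 0, noting that if one of them has negative cost, the problem is unbounded whenever it is feasible. Among those of positive weight keep one with least $c_j/|a_j|$, since it supplies any weight at least as cheaply as the others. Do the same for negative weights. Carry the survivors through the algorithm unpaired, with $z_j=0$, so that the final problem has at most five variables. Each round falls into one of two cases.

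(a) Every survivor has $r_j\ge0$. Then $z$ still minimizes the reduced cost subject to (2) and (3), and the proof of Proposition 1 applies unchanged.

(b) Some survivor $j$ has $r_j<0$. Then let Step 4 use the low pairs if $a_j<0$ and the high pairs if $a_j>0$. After the transfer, $ax'-a_0$ is zero or opposite in sign to $a_j$. Raising $x_j'$ therefore restores (1) without increasing the reduced cost, which gives the conclusion of Proposition 1.

Thus every round preserves the value, finite or infinite, and the arguments for the vertex and the running time are as before. Q.E.D.
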